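# Cost-Aware Learning for Opportunistic Spectrum Access with Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectrum access model of Gan, Zhou, Yang and Shen. A user pays to sense $K$ channels one at a time, and then accesses a sensed channel, guesses an unsensed one, or quits. Their main theorem gives $O(\log T)$ regret for independent channels, provided that exploration is tuned to the unknown instance. We remove both the independence and the tuning, and we show how the optimal regret then scales with $K$.

Offline, some optimal policy uses at most $d$ channels, where $d$ is an explicit function of the mean costs and reward. This bound is sharp, and $d$ is finite exactly when the sensing cost exceeds a critical value. Online, for almost all such costs, the optimal worst-case coefficient of $\log T$ at gap $\Delta$ has order $\min\{K/\Delta^2,K^d/\Delta\}$. The minimax regret is $\min\{T,K^{1/3}T^{2/3},\sqrt{K^dT}\}$ up to a logarithmic factor. Below the critical cost, the exponent $2/3$ persists at all horizons subexponential in $K$. The eventual $\sqrt T$ rate then carries a factor exponential in $K$, whose base we determine. One algorithm without tuning parameters attains all the upper bounds.

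## I. Introduction

A cognitive radio must weigh the information gained by sensing against its cost. Gan *et al.* [1] modeled this tradeoff with Bernoulli channels and random costs and rewards. They showed that the optimal offline policy ranks the channels by their idle probabilities, and that it can be learned with logarithmic regret.

Both conclusions require the channels to be independent. In practice, a wideband primary user occupies neighboring channels together, and a frequency-hopping user frees one channel by occupying another. Ignoring such dependence can cause linear regret. Suppose that exactly one of two channels is idle, each with probability $1/2$. Let the reward be $1$, the transmission cost $0.1$ and the sensing cost $0.3$. The policy computed from the idle probabilities guesses at once and earns $0.4$. Sensing one channel, and guessing the other if the first is busy, earns $0.6$.

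We therefore allow an arbitrary unknown joint law of the channel states. Such a law has $2^K-1$ parameters. We show that the costs determine how many of them the user has to learn.

### A. Main Contributions

First, we find the largest number $d$ of channels that an optimal policy may need (Theorem 1). When the transmission cost is small, $d$ increases by one each time the ratio of sensing cost to reward falls below one of the values
$$\tfrac12,\quad \tfrac25,\quad \tfrac13,\quad \frac1{4\cos^2(\pi/7)},\quad \frac1{4\cos^2(\pi/8)},\ \ldots\ \downarrow\ \tfrac14 .$$

Second, we strengthen [1, Theorem 2]. Our algorithm has $O(\log T)$ regret under every joint law, and it needs no knowledge of the gaps, the mean costs or the horizon (Theorem 2).

Third, we prove lower bounds (Theorem 3). For almost all costs with $d<\infty$, they match our coefficient of $\log T$ up to a factor that depends on neither $K$ nor the gap.

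### B. Relation to the State of the Art

Later work has sharpened the guarantees under independence. For cost-aware cascading bandits [2], which have no guess action, Tamakoshi and Ito [3] reduced the dependence on the gap from inverse-square to inverse-linear. Liu *et al.* [4] obtained $\tilde O(\sqrt{KT})$ regret for Pandora's box, and [5], [6] give near-optimal bounds for general monotone stochastic problems. When independence is guaranteed, rates of this kind are better than ours. Theorem 3 shows that they cannot be kept in general without that guarantee.

For correlated boxes, Chawla *et al.* [7] and Gergatsouli and Tzamos [8] give efficient algorithms that compete with the optimum up to an approximation factor. Our benchmark is the exact optimum.

General bandit methods also apply to dependent channels. Treating each policy as an arm gives a coefficient factorial in $K$. With known costs, treating each channel subset as an item in a combinatorial semi-bandit [9] gives a coefficient of order $K2^K/\Delta$. Dong and Ma [10], following Graves and Lai, express the optimal asymptotic coefficient of a general decision problem as the value of an optimization program. This does not reveal its growth in $K$. We know of no earlier matching bounds for sensing and guessing with dependent channels.

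Several of our tools are borrowed. The $T^{2/3}$ price of purchased observations is known from Seldin *et al.* [11]. A related competition between $T^{2/3}$ and $\sqrt T$ rates occurs in submodular bandits [12]. Our choice between two ways of exploring follows the rent-or-buy principle. The lower bounds use standard parity perturbations and change of measure [13]. The recursion in Appendix A is the one for paths in Shearer's work on the local lemma [14].

### C. Paper Outline

Section II gives the model. Sections III and IV treat the offline and online problems. Section V contains examples, and Section VI discusses what remains open. The longer proofs are in the Appendix.

## II. System Model

There are $K\ge2$ channels. Their states in frame $t$ form a vector $X(t)\in\{0,1\}^K$, where $1$ means idle. In each frame the user senses distinct channels one at a time, for as long as it wishes. It then *accesses* a sensed channel, *guesses* by transmitting over an unsensed channel, or *quits*. It observes the states of the sensed and guessed channels, and every cost and reward that it incurs.

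**Assumptions 1.**

1. The vectors $X(1),X(2),\ldots$ are i.i.d. with an arbitrary law on $\{0,1\}^K$.
2. Each sensing has a random cost with mean $c$, and each transmission has a random cost with mean $p$. A transmission over an idle channel earns a random reward with mean $b$. These three sequences are i.i.d., lie in $[0,1]$, and are independent of each other and of the states.
3. $b>p$ and $c>0$.

Up to a choice of units, this is the model of [1] with positive sensing cost and without independence across channels.

An *instance* consists of these laws. For $A\subseteq[K]$, let $F(A)$ be the probability that all channels in $A$ are busy. A *policy* $\pi$ is a decision tree for one frame. Its expected net reward is $J(\pi)$, the optimum is $J^*$, and $\operatorname{gap}(\pi)=J^*-J(\pi)$. Randomizing or reacting to realized costs cannot raise $J^*$. The regret $R(T)$ of an online strategy is $TJ^*$ minus its expected net reward over $T$ frames.

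Throughout, $C$ and $\kappa$ denote positive constants that depend only on $(b,c,p)$ and may change from line to line. They never depend on $K$, $T$ or the law of the states.

## III. Optimal Offline Policy

A *list* of length $m$ is a sequence of distinct channels $i_1,\ldots,i_m$ of one of two types. A *quit list* senses them in order, accesses the first idle one, and quits if there is none. A *guess list* does the same, except that it guesses $i_m$ instead of sensing it. The empty list quits at once.

Write $S_j=\{i_1,\ldots,i_j\}$ for the *prefixes*, and let $F_j=F(S_j)$ and $a_j=F_{j-1}-F_j$. Then
$$J=\begin{cases}(b-p)(1-F_m)-c\sum_{j=0}^{m-1}F_j&\text{for a quit list,}\\[2pt] b(1-F_m)-p-c\sum_{j=0}^{m-2}F_j&\text{for a guess list.}\end{cases}\tag{1}$$

The *skeleton* of a policy is the list that it follows while all sensed channels are busy, with a final access replaced by quitting. Let $k_1$ be the number of channels observed up to and including the first idle one, or all observed channels if none is idle. Let $k_2$ be the number observed afterwards.

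**Lemma 1.** *A policy $\pi$ with skeleton $\sigma$ has $J(\pi)\le J(\sigma)$. If each channel is busy with conditional probability at least $\gamma$ given the others, then*
$$\operatorname{gap}(\pi)\ge\operatorname{gap}(\sigma)+\min\{c,b\gamma\}\,\mathbb E k_2 .$$

**Proof:** If no sensed channel is idle, $\sigma$ does at least as well as $\pi$. Once an idle channel is sensed, $\sigma$ collects $b-p$, which is the most possible. Each further sensing loses $c$, and a guess loses at least $b\gamma$. ∎

Thus some list is optimal. By (1), exchanging the last two channels of a guess list preserves its value. We call two lists *equivalent* if they are equal or differ by this exchange.

The *gap* $\Delta\in[0,1]$ of an instance is the smallest gap of a list that is not equivalent to a fixed optimal list. It is zero when there are ties. We write $\Delta_+$ for the smallest positive gap of a list, or $\infty$ if there is none.

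Put $x=c/b$. Let $\psi(r)=x/(1-r)$ for $r<1$ and $\psi(r)=\infty$ otherwise, and let $\psi^j$ be its $j$th iterate. Set
$$x_1=\infty,\qquad x_2=\frac12,\qquad x_3=\frac25,\qquad x_m=\frac1{4\cos^2\frac{\pi}{m+2}}\quad(m\ge4).$$

**Definition 1 (Depth).** The depth of $(b,c,p)$ is
$$d=\sup\{m\ge1:\ x<x_m\ \text{ and }\ \psi^{m-1}(p/b)<1\}.$$

Appendix A shows that $d=\infty$ if and only if
$$c\le c^*:=\max_{p/b\le r\le1}b\,r(1-r).$$
For $c<c^*$, define
$$q=\min\left\{\frac{1+\sqrt{1-4x}}2,\ 1-\frac c{b-p}\right\}\in(0,1).$$
A list is *reduced* if it is optimal, no optimal list is shorter, and $a_1\ge\cdots\ge a_m$.

**Theorem 1.** *Every instance has a reduced list, and every reduced list has the following properties.*

1. *Its length is at most $d$.*
2. *$F_j\le c^{-1}e^{-c(j-2)}$ for all $j$. If $c<c^*$, then also $F_j\le q^{j-2}/(x\sqrt{1-4x})$.*
3. *If it begins by sensing, then $a_1\ge c^2/4$, and it senses at most $1/c$ channels in expectation.*

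*Conversely, for each integer $1\le s\le\min\{d,K\}$, there is a law under which all optimal lists have length $s$.*

The proof is in Appendix B.

**Remark:** The finite depth comes from the guess action. Sensing a channel beats guessing it only if the continuation after a busy outcome is valuable enough. The map $\psi$ describes how this requirement grows along the list. When $c>c^*$, it eventually exceeds the full reward.

## IV. Online Optimization with Learning

The law of the states and the means $b,c,p$ are now unknown. The user can gather information in two ways.

Playing a list reveals, for each of its prefixes, whether that prefix is entirely busy. This is cheap if the list is nearly optimal, but it covers few subsets.

A *survey* reveals all of $X(t)$ at a cost of order $K$. In a survey the user senses channels $1,\ldots,K-1$. If all are busy, it guesses channel $K$. Otherwise it senses channel $K$ as well and accesses an idle channel.

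At frame $t$, let $L=L_t=4\log(Kt)$. The algorithm keeps the following statistics of the earlier frames.

- $n$ is the number of surveys.
- $N(A)$ counts the surveys and the played lists with prefix $A$. The fraction of these frames in which $A$ was entirely busy is $\hat F(A)$.
- $M(\pi)$ counts the surveys and the played lists with the same first action as $\pi$. There are $2K$ such counters, for the actions "sense $i$" and "guess $i$".
- $\hat b,\hat c,\hat p$ are the sample means, based on $N_b,N_c,N_p$ samples.

An instance $(F',b',c',p')$ satisfying Assumptions 1 is *plausible* if
$$N(A)\,kl(\hat F(A),F'(A))\le|A|L\quad(A\ne\emptyset),\qquad N_y(\hat y-y')^2\le L\quad(y\in\{b,c,p\}).$$
Here $kl$ is the Bernoulli divergence, and a constraint with no samples is void. Let $\omega(A)$ be the diameter of the set of plausible values of $F'(A)$.

A *candidate* is a list that is reduced for some plausible instance, called its *witness*. To *truncate* a list at $h$ is to replace it, if it is longer than $h$, by the quit list on its first $h$ channels. The *width* of a nonempty list is
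$$w(\pi)=\sqrt{\frac L{L+M(\pi)}}+\sum_{j=1}^m\omega(S_j),$$
and the empty list has width zero.

**Algorithm 1: Play or Survey.** In each frame $t$:

1. If there is no candidate, quit. If all candidates are equivalent, play one of them. Otherwise call the frame *open* and continue.
2. Truncate all candidates at $h=\lceil(1+n/L)^{1/4}\rceil$. Let $\pi_t$ be a truncated candidate of largest width.
3. Set $\epsilon_t=\min\{1,\ w(\pi_t)+h^{-4}\mathbf 1\{h<K\}\}$.
4. With probability $(\epsilon_t/K)\mathbf 1\{n<5^KL\}$, perform a survey. Otherwise play $\pi_t$.

Step 4 makes the expected cost of surveying comparable to the possible loss from playing $\pi_t$. The algorithm therefore pays, up to a constant, for the cheaper way of exploring.

Call $(b,c,p)$ *generic* if $d$ is constant in a neighborhood of it. This excludes only a countable union of surfaces. Define
$$D=\begin{cases}K^d&\text{for generic costs with }c>c^*,\\ K^3(1+q)^K&\text{for }c<c^*,\\ K^32^K&\text{otherwise.}\end{cases}$$

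**Theorem 2.** *On every instance and for every $T$, Algorithm 1 satisfies*
$$R(T)\le C\min\left\{\frac{KL_T}{\Delta^2},\ \frac{DL_T}{\Delta},\ (KL_T)^{1/3}T^{2/3},\ \sqrt{DTL_T},\ T\right\}.$$
*It also satisfies $R(T)\le C(D/\Delta_++K5^K)L_T$. In particular, its regret is $O(\log T)$ on every instance, including those with ties.*

The proof, in Appendix C, shows that an open frame costs $O(\epsilon_t)$. It then counts the frames at each scale of $\epsilon_t$ in two ways, once through the surveys and once through the prefixes.

**Definition 2 (Consistent strategy).** Given $(b,c,p)$, a strategy is consistent if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every law of the states.

This is the regret form of the $\alpha$-consistency in [1], now required for dependent channels too.

**Theorem 3.** *Let the costs and reward be known constants. There is $\kappa>0$ for which the following holds. Let $\Delta>0$ and $H$ be as in one of these cases:*

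1. *$c>c^*$, $K\ge2d$, $\Delta\le\kappa$, and $H=\kappa\min\{K/\Delta^2,\ K^d/\Delta\}$.*
2. *$c<c^*$, $1\le s<K$, $\Delta\le\kappa^s$, and $H=\kappa^s\min\{K/\Delta^2,\ \binom{K-1}s/\Delta\}$.*
3. *$c<c^*$, $\Delta\le\kappa^K$, and $H=\kappa(1+q)^K/(K\Delta)$.*

*Then there is an instance with gap $\Delta$ on which every consistent strategy has*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge H .$$
*Moreover, for every $T$, every strategy has regret at least $\min\{H,\Delta T/22\}$ under some law.*

The proof is in Appendix D. For generic costs, case 1 matches Theorem 2 up to a constant. Case 2 does so when $1/\Delta$ is polynomial in $K$, with a constant that also depends on the degree. Case 3 matches it up to a factor $O(K^4)$.

In cases 2 and 3 the hard instance has independent channels. The user pays for the possibility of dependence even when none is present.

**Corollary 1.** *Fix generic costs, and let $R^*(K,T)$ be the minimax regret over all instances with these mean costs and reward.*

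1. *If $c>c^*$ and $K\ge2d$, then $R^*$ equals $\min\{T,K^{1/3}T^{2/3},\sqrt{K^dT}\}$ up to a factor $C\sqrt{\log(KT)}$.*
2. *If $c<c^*$, $K\to\infty$ and $K\le T=e^{o(K)}$, then $R^*=K^{1/3}T^{2/3+o(1)}$.*
3. *If $c<c^*$ and $T\ge e^{CK}$, then $R^*$ equals $(1+q)^{K/2}\sqrt T$ up to a factor $CK^{3/2}\sqrt{\log T}$.*

**Proof:** The upper bounds follow from Theorem 2. For the lower bounds, apply the three cases of Theorem 3 with, respectively,
$$\Delta=\kappa\min\{1,(K/T)^{1/3},\sqrt{K^d/T}\},\qquad \Delta=\kappa^s(K/T)^{1/3},\qquad \Delta=\sqrt{\frac{(1+q)^K}{KT}}.$$
In the second case, take the least $s$ with $\binom{K-1}s\ge T$. Since $\binom{K-1}s\ge((K-1)/s)^s$ and $\log T=o(K)$, we have $s=o(\log T)$. Hence $\kappa^s=T^{-o(1)}$. ∎

## V. Numerical Examples

Table I evaluates $d$ and $D$ for $b=1$. Its last row uses the mean costs from the online simulations of [1].

**Table I. Depth and the factor $D$.**

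| $p$ | $c$ | $d$ | $D$ |
|---|---|---|---|
| 0.1 | 0.55 | 1 | $K$ |
| 0.1 | 0.45 | 2 | $K^2$ |
| 0.1 | 0.39 | 3 | $K^3$ |
| 0.1 | 0.32 | 4 | $K^4$ |
| 0.1 | 0.26 | 13 | $K^{13}$ |
| 0.5 | 0.30 | 3 | $K^3$ |
| 0.5 | 0.20 | $\infty$ | $K^3\,1.6^K$ |

Cheaper sensing makes the regret grow faster with $K$ at long horizons. It lets the optimal policy profit from dependence among more channels, and the learner has to discover that dependence.

## VI. Discussions and Conclusions

Logarithmic regret in the model of [1] requires neither independent channels nor tuned exploration. The price of dropping independence is governed by the depth, and it changes from polynomial to exponential in $K$ at the critical cost $c^*$.

Several questions remain. Our minimax bounds differ by the factors shown in Corollary 1. They are not sharp at nongeneric costs, or in the transition between the last two regimes of that corollary. Finally, Algorithm 1 searches over joint laws and lists, and we do not claim that it runs in polynomial time.

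## Appendix

### A. Properties of $\psi$

The map $\psi$ is strictly increasing on $[0,1)$, so its orbits are monotone. The orbit of $p/b$ therefore stays below $1$ if and only if $\psi(r)\le r$ for some $r\in[p/b,1)$. This condition is $c\le c^*$, and it implies $x\le1/4<x_m$ for all $m$. Hence $d=\infty$ if and only if $c\le c^*$.

Let $G_j=\prod_{i=0}^{j-1}(1-\psi^i(x))$. Up to its first nonpositive term, this sequence satisfies
$$G_0=1,\qquad G_1=1-x,\qquad G_{j+1}=G_j-xG_{j-1}.$$
If $x<1/4$ and $q_\pm=(1\pm\sqrt{1-4x})/2$, then
$$G_j=\frac{q_+^{j+2}-q_-^{j+2}}{q_+-q_-}\le\frac{q_+^j}{\sqrt{1-4x}}.\tag{2}$$
If $x=1/(4\cos^2\phi)$ with $0<\phi<\pi/2$, then
$$G_j=\frac{\sin((j+2)\phi)}{(2\cos\phi)^{j+1}\sin\phi}.$$
For $x\le1/4$, the orbit of $x$ stays below $1/2$. Consequently
$$\psi^{m-1}(x)<1\iff x<\frac1{4\cos^2\frac\pi{m+2}}.\tag{3}$$

### B. Proof of Theorem 1

*Existence.* Take a shortest optimal list. If it is a guess list with $m\ge2$, order its last two channels so as to minimize $F_{m-1}$.

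Exchanging $i_j$ and $i_{j+1}$ changes only $F_j$, and the new value is at most $F_{j-1}-a_{j+1}$. The exchange cannot lower $F_j$, by (1) and our choice of the last two channels. Hence $a_j\ge a_{j+1}$.

*A recursion.* Fix a reduced list. The claims are trivial if it never senses. Suppose that it has $k\ge1$ sensing steps, so $k\in\{m-1,m\}$. For $j<m$ we have $F_j>0$, since otherwise the list could be shortened.

Let $\theta_j=a_j/F_{j-1}$. Define $u_j\le1$ so that $bu_j-p$ is the expected remaining net reward given that $S_j$ is busy. For a quit list, $u_m=p/b$.

After $j<m$ busy channels, the user could quit or could guess $i_{j+1}$. The list is optimal and shortest, so
$$u_j>p/b,\qquad u_j\ge\theta_{j+1},\tag{4}$$
and the second inequality is strict if $j+1<m$. For $j<k$,
$$1-u_j=x+(1-\theta_{j+1})(1-u_{j+1}).\tag{5}$$
Substituting $\theta_{j+1}\le u_j$ gives
$$u_{j+1}\ge\psi(u_j).\tag{6}$$

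*Part 1.* By (4) and (6), $\psi^{m-1}(p/b)<u_{m-1}\le1$. It remains to show that $x<x_m$. For a quit list, $p/b=u_m>\psi(p/b)$, which forces $x<1/4$.

For a guess list, put $W_j=F_ju_j$. Then $W_{m-1}=a_m$. For $j\le m-2$, (5) and (4) give
$$W_j=a_{j+1}-xF_j+W_{j+1},\qquad W_{j+1}>xF_j .$$
If $m=2$, then $a_1\ge a_2=W_1>x$, so $x<1/2$. If $m\ge3$, then
$$W_2>x(2-a_1)-a_2,\qquad W_2>x(1-a_1).\tag{7}$$
For $m=3$, the first inequality yields
$$x(2-a_1)<a_2+a_3\le\min\{2a_1,1-a_1\}\le\tfrac25(2-a_1),$$
so $x<2/5$.

For $m\ge4$, let $z=\min\{x,1/3\}$, $r=z(1-z)/(1-2z)$ and $\lambda=2r-z\in[0,1]$. Both inequalities in (7) remain true with $z$ in place of $x$. Averaging them with weights $\lambda$ and $1-\lambda$ gives
$$W_2-rF_2>(r-z)(a_1-a_2)\ge0 .$$
Thus $u_2>r$. If $x\ge1/3$, then $r=2/3$ and $u_3\ge\psi(u_2)>1$, which is impossible. So $z=x$ and $r=\psi^2(x)$. By (6), $\psi^{m-1}(x)<u_{m-1}\le1$, and (3) gives $x<x_m$.

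*Part 2.* Put $Z_j=F_j(1-u_j)\ge0$. For $j<k$, (5) gives $Z_{j+1}=Z_j-xF_j=Z_j(1-\psi(u_j))$. Hence
$$xF_j\le Z_j\le\prod_{i<j}(1-\psi(u_i))\qquad(j<k).$$
By (4), $\psi(u_i)\ge c/(b-p)\ge c$. By (6), $\psi(u_i)\ge\psi^i(x)$. The product is therefore at most each of $e^{-cj}$, $(1-c/(b-p))^j$ and $G_j$. Now apply (2). For $j\ge k$, use $F_j\le F_{k-1}$ and $k-1\ge j-2$.

*Part 3.* Since $J\ge0$,
$$c\le c\sum_{j<k}F_j\le1-F_m\le\min\{1,(k+1)a_1\}.$$
This bounds the expected number of sensings. If $k\le2/c$, it also gives $a_1\ge c^2/3$. Otherwise, for $j=\lfloor2/c\rfloor$ we have $(j+1)F_j\le1/c$, so $F_j<1/2$. Then $ja_1>1/2$ and $a_1>c/4$.

The converse follows from the next lemma, which we also need for Theorem 3.

**Lemma 2.** *For every finite $s\le d$, there are $a_1>\cdots>a_s>0$ with $a_0:=1-\sum_{j\ge1}a_j>0$ and the following property. Partition the channels into $s$ nonempty groups. Let the set of idle channels be group $j$ with probability $a_j$, and empty with probability $a_0$. Then, up to equivalence, the optimal lists are exactly the lists of one fixed type that take one channel from each group in order.*

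**Proof:** Let $F_j^*=1-a_1-\cdots-a_{\min(j,s)}$. Every list has $F_j\ge F_j^*$. For $j\le s$, equality holds exactly when $S_j$ meets each of the first $j$ groups.

Let $g_n$ and $f_n$ be the guess and quit values in (1) for length $n$, evaluated at $F^*$. Both decrease strictly for $n\ge s$. For $n<s$,
$$g_{n+1}-g_n=ba_{n+1}-cF^*_{n-1}\quad(n\ge1),\qquad g_{n+1}-f_n=ba_{n+1}-pF_n^*\quad(n\ge0).$$
It therefore suffices to arrange that

- (i) $\theta_n:=a_n/F^*_{n-1}>p/b$ for $1\le n\le s$;
- (ii) $g_s>g_n$ for $1\le n<s$;
- (iii) $g_s\ne f_s$.

Conditions (i) and (ii) are open, and $f_s-g_s=pF_s^*-cF_{s-1}^*$. So (iii) can be ensured by perturbing $a_s$. For $s=1$, take any $a_1\in(p/b,1)$.

Suppose $s=3$ and $x>1/3$. Definition 1 gives
$$\max\left\{\frac13,\frac pb\right\}<\frac{1-2x}{1-x}<\frac12 .$$
Choose $a_1$ strictly between the first two quantities, and let $a_2=a_3=(1-a_1)/2$. Then (i) holds, and
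$$g_3-g_2=b(1-a_1)(\tfrac12-x)>0,\qquad g_3-g_1=b\,[1-2x-(1-x)a_1]>0 .$$
Now decrease $a_3$ slightly.

In all other cases, (3) shows that $y=\max\{x,p/b\}$ satisfies $\psi^{s-1}(y)<1$. Choose $x'>x$ close to $x$, and $\theta_1>\max\{y,x'\}$ close to $y$. Set
$$\theta_{n+1}=\max\{\theta_n,\ x'/(1-\theta_n)\},\qquad a_n=\theta_n\prod_{i<n}(1-\theta_i).$$
The sequence $(\theta_n)$ is either constant or an orbit of $r\mapsto x'/(1-r)$, so $\theta_s<1$ by continuity. Condition (i) is immediate. Finally, $x<(1-\theta_n)\theta_{n+1}<\theta_n$, which gives $g_{n+1}>g_n$ and $a_{n+1}<a_n$. ∎

### C. Proof of Theorem 2

Call a frame *good* if the true instance is plausible. Whether a frame is counted in $N(A)$ is decided before its states are seen, so the successive samples for $A$ are i.i.d.

Apply the Chernoff and Hoeffding bounds, with a union bound over sets and sample sizes. The probability that frame $t$ is not good is at most
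$$2t\sum_{j\ge1}K^j(Kt)^{-4j}+6Kt\,(Kt)^{-8}\le10(Kt)^{-3}.$$
Any frame has regret at most $K+2$, so these frames contribute $O(1)$ in total. A good frame that is not open has no regret, because a reduced list of the true instance is a candidate.

**Lemma 3.** *There is $C_0=C_0(c)$ with the following property. Suppose that, in a good frame, a candidate $\sigma$ begins by sensing and $M(\sigma)\ge C_0L$. Then any two plausible instances differ by at most $C\sqrt{L/M(\sigma)}$ in each of $b,c,p$.*

**Proof:** Write $M=M(\sigma)$, and let $i$ be the first channel. We have $N_c\ge M$, so for large $C_0$ the witness has $c'\ge c/2$. Theorem 1 gives $1-F'(\{i\})\ge c^2/16$.

Since $N(\{i\})\ge M$, Pinsker's inequality gives $1-\hat F(\{i\})\ge c^2/32$ for large $C_0$. Every counted frame in which $i$ was idle contained a successful transmission. Hence $N_p\ge N_b\ge c^2M/32$, and the claim follows from the definition of plausibility. ∎

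**Lemma 4.** *In a good open frame,*
$$\operatorname{gap}(\pi_t)\le C\epsilon_t,\qquad\Delta\le C\epsilon_t,\qquad\epsilon_t\le C\sqrt{L/(L+n)}.$$

**Proof:** Write $\zeta=h^{-4}\mathbf 1\{h<K\}$. Let $\sigma$ be a candidate and $\pi$ its truncation. Primes refer to the witness of $\sigma$.

*Widths and truncation.* Since $kl(u,v)\ge(\sqrt u-\sqrt v)^2$,
$$\omega(A)\le C\left(\sqrt{\frac{F'(A)|A|L}{N(A)}}+\frac{|A|L}{N(A)}\right).\tag{8}$$
Suppose $n\ge C_0L$. Then $c'\ge c/2$, so Theorem 1 gives $F'(S_j)\le Ce^{-cj/2}$. Sum (8) over $j\le h$, using $N(S_j)\ge n$ and $M(\pi)\ge n$. This gives
$$w(\pi)\le C\big(\sqrt{L/n}+h^2L/n\big)\le C\sqrt{L/n}.$$
If $\sigma$ is longer than $h$, truncation loses at most $F'(S_h)\le Ch^{-4}$ under the witness. Therefore
$$w(\pi)+\zeta\le C\sqrt{\frac L{L+n}},\qquad J'(\sigma)-J'(\pi)\le C\zeta.\tag{9}$$
If $n<C_0L$, then $h\le C$, and (9) holds trivially. This proves the third claim. It also shows that $w(\pi_t)+\zeta\le C\epsilon_t$.

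*Values.* We next show that any other plausible instance, marked by double primes, satisfies
$$|J'(\pi)-J''(\pi)|\le Cw(\pi).\tag{10}$$
This is trivial for the empty list. If $M(\pi)<C_0L$, then $w(\pi)\ge\kappa$. Also $n\le M(\pi)$ gives $h\le C$, so both values are bounded and (10) follows.

Let $M(\pi)\ge C_0L$. In (1), change first the costs and reward, and then the probabilities $F_j$. The second change contributes at most $\sum_j\omega(S_j)$. If $\pi$ begins by sensing, the first contributes at most $C\sqrt{L/M(\pi)}$, by Lemma 3 and part 3 of Theorem 1.

If $\pi$ simply guesses $i$, the first change contributes at most
$$|p'-p''|+(1-F'(\{i\}))\,|b'-b''| .$$
Put $\hat\theta=1-\hat F(\{i\})$. Then $N_p\ge M(\pi)$, $N_b\ge\hat\theta M(\pi)$, and $1-F'(\{i\})\le\hat\theta+\sqrt{L/M(\pi)}$. The contribution is again at most $C\sqrt{L/M(\pi)}$. This proves (10).

*Gaps.* Let $\sigma^*$ be reduced for the true instance, with truncation $\pi^*$. Apply (9) and (10) to both $\sigma$ and $\sigma^*$, and use $J'(\pi^*)\le J'(\sigma)$. We obtain
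$$\operatorname{gap}(\pi)\le J'(\pi^*)-J'(\pi)+C\big(w(\pi^*)+w(\pi)+\zeta\big)\le C\epsilon_t .$$
This holds for every truncated candidate, including $\pi_t$.

Suppose that $h<K$ and $\sigma^*$ has length at least $h$. Quitting after its first $h-1$ channels shows that $\Delta\le F(S^*_{h-1})\le C\zeta$. Otherwise, take a candidate not equivalent to $\sigma^*$, which exists because the frame is open. Its truncation is not equivalent to $\sigma^*$ either, so $\Delta\le C\epsilon_t$. ∎

For $\epsilon\in\{1,\frac12,\frac14,\ldots\}$, let $\mathcal T_\epsilon$ be the set of good open frames $t\le T$ with $\epsilon/2<\epsilon_t\le\epsilon$.

**Lemma 5.** $\mathbb E|\mathcal T_\epsilon|\le C\min\{DL_T/\epsilon^2,\ KL_T/\epsilon^3\}$.

**Proof:** Below the cap $n<5^KL$, each frame of $\mathcal T_\epsilon$ is a survey with conditional probability at least $\epsilon/(2K)$. So, for any $n_0$, the expected number of such frames with $n\le n_0$ is at most
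$$2K(n_0+1)/\epsilon.\tag{11}$$

*First bound.* Frames with $\zeta>\epsilon/4$ have $n\le4L_T/\epsilon$. They are below the cap, since at the cap $h\ge5^{K/4}\ge K$. By (11), their expected number is at most $CKL_T/\epsilon^2$.

The remaining frames have $w(\pi_t)>\epsilon/4$. Whether the user surveys or plays $\pi_t$, the counter $M(\pi_t)$ and all its prefix counters increase by one. We charge each frame to a counter that is still small.

Suppose the costs are generic and $d<\infty$. For a large constant $C_1$, at most $CKL_T/\epsilon^2$ frames have $M(\pi_t)\le C_1L_T/\epsilon^2$. In every other frame, $\sum_j\omega(S_j)\ge\epsilon/8$.

In those frames $\pi_t$ has length at most $d$. Indeed, either it is a single guess, or Lemma 3 shows that its witness has depth $d$. So some prefix has $\omega(S_j)\ge\epsilon/(8d)$, and (8) gives $N(S_j)\le CL_T/\epsilon^2$. There are at most $dK^d$ such sets, which proves the first bound in this case.

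Suppose next that $c<c^*$. At most $CK^3L_T/\epsilon^2$ frames have $M(\pi_t)\le C_1K^2L_T/\epsilon^2$. In every other frame, some prefix has $\omega(S_j)\ge\epsilon/(8K)$, and the witness satisfies
$$F'(S_j)\le\beta_j:=C_2q^j\quad\text{for all }j,$$
for a constant $C_2\ge1$. This is trivial for a single guess. Otherwise it follows from Theorem 1 and Lemma 3. Indeed, $q$ is locally Lipschitz in $(b,c,p)$, so the witness has $q'\le q(1+1/K)$ when $C_1$ is large.

Let $j_0$ be the first index with $\beta_{j_0}<\epsilon/(16K)$. For $j>j_0$, monotonicity of every plausible $F''$ gives $\omega(S_j)\le\beta_{j_0}+\omega(S_{j_0})$. Hence some $j\le j_0$ satisfies both
$$\omega(S_j)\ge\frac\epsilon{16K}\qquad\text{and}\qquad\beta_j\ge\frac{q\epsilon}{16K}.$$
By (8), $N(S_j)+1\le CK^3\beta_jL_T/\epsilon^2$. Summing over all subsets gives at most $CK^3(1+q)^KL_T/\epsilon^2$ frames. For nongeneric costs, the same count applies with $\beta_j=1$.

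*Second bound.* By Lemma 4, every frame of $\mathcal T_\epsilon$ has $n\le C_3L_t/\epsilon^2$ for a constant $C_3$. If $C_3/\epsilon^2<5^K$, all these frames are below the cap, and (11) applies. Otherwise $\epsilon\le C5^{-K/2}$. Then $D\epsilon\le C$, and the first bound implies the second. ∎

We can now prove the theorem. By Lemma 4, a frame of $\mathcal T_\epsilon$ has conditional expected regret at most $C\epsilon+(K+2)\epsilon/K$. Also, $\mathcal T_\epsilon$ is empty unless $\epsilon\ge\Delta/C$. Thus
$$R(T)\le C+C\sum_{\text{dyadic }\epsilon\in[\Delta/C,\,1]}\min\left\{\epsilon T,\ \frac{KL_T}{\epsilon^2},\ \frac{DL_T}\epsilon\right\}.$$
Summing the geometric series gives the first two bounds and the bound $CT$. Splitting the sum at $\epsilon=(KL_T/T)^{1/3}$, or at $\epsilon=\sqrt{DL_T/T}$, gives the other two.

For the last assertion, there are at most $5^KL_T+1$ surveys. A suboptimal list is played in a good frame only when $\epsilon_t\ge\Delta_+/C$. By Lemma 5, these plays cost at most $CDL_T/\Delta_+$. ∎

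### D. Proof of Theorem 3

With constant costs, a strategy selects in each frame a decision tree determined by the past and by its internal randomness.

In each case we construct a base law with gap $\Delta$, and alternative laws indexed by a finite family $\mathcal S$ of channel sets. Let $\mathrm{KL}_S(\pi)$ be the divergence from the base law to alternative $S$ of the observations of a policy $\pi$. Gaps, probabilities and expectations refer to the base law unless stated otherwise.

**Lemma 6.** *Suppose that the optimal lists of the base law have gap at least $\Delta$ under every alternative. Suppose also that every policy satisfies*
$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\mathrm{KL}_S(\pi)\le\frac{\operatorname{gap}(\pi)}H.\tag{12}$$
*Then both conclusions of Theorem 3 hold.*

**Proof:** Let $R_0$ and $R_S$ be the regrets under the base law and the alternatives. By the chain rule and (12), for some $S$ the divergence between the two laws of the history is at most $R_0/H$.

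Let $E$ be the event that the skeleton is optimal for the base law in at least half the frames. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Together with Lemma 1, it gives
$$R_0+\max_SR_S\ge\frac{\Delta T}4e^{-R_0/H}.$$
For a consistent strategy, take logarithms and let $T\to\infty$. For an arbitrary strategy, either $R_0\ge H$, or one of the regrets is at least $\Delta T/(8e)\ge\Delta T/22$. ∎

**Case 1.** Use Lemma 2 with $s=d$ and groups of size at least $\lfloor K/d\rfloor$. Let $Z\in\{0,\ldots,d\}$ be the index of the idle group. Flip each channel state according to an independent Bernoulli$(\nu)$ variable $\xi_i$, and call the resulting law $P_0$.

A *transversal* contains one channel from each group. For a transversal $S$, put
$$\chi_S=-\mathbf 1\{Z=0\}\prod_{i\in S}(\nu-\xi_i).$$
Adding a multiple of $\chi_S$ to a density with respect to $P_0$ preserves the marginal law of every channel set that does not contain $S$. Adding $\eta\chi_S$ lowers $F(S)$ by $\eta a_0(\nu(1-\nu))^d$.

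Fix a transversal $S_0$, and let $\mathcal S$ consist of all the others. Then $|\mathcal S|\ge\kappa K^d$. For $\eta\le1/6$, give the base law density $1+\eta\chi_{S_0}$, and give alternative $S$ density $1+\eta\chi_{S_0}+2\eta\chi_S$. All these densities lie in $[1/2,3/2]$.

Let $k_0=\lceil8/(ca_0)\rceil$, and take $\nu\le1/2$ with $(1-\nu)^{k_0}\ge1/2$. Every list then has $F_j\ge a_0/4$ for $j\le k_0$. A list of length $m>k_0$ thus has $c\sum_{j\le m-2}F_j\ge2$. By (1), its gap is at least
$$\max\{1,\ (c/4)\,\mathbb Ek_1\}.\tag{13}$$

A list of length at most $k_0$ has value within $C(\nu+\eta)$ of its value in Lemma 2. The latter values lie in a finite set that does not depend on $K$. Fix $\nu$ small enough, and let $\eta\le\kappa$. Then every list that was suboptimal in Lemma 2 keeps a gap bounded below by a constant.

The remaining lists have equal values under $P_0$, by symmetry. Under the base law, those on $S_0$ gain
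$$\Delta=v\eta a_0(\nu(1-\nu))^d,$$
where $v$ is $b$ or $b-p$ according to their type. The others gain nothing. The base law therefore has gap $\Delta$, and every sufficiently small $\Delta$ arises in this way. Under alternative $S$, the lists on $S$ gain $2\Delta$. This verifies the first hypothesis of Lemma 6.

Let $O$ be the set of channels observed by $\pi$. An outcome with $S\not\subseteq O$ has the same probability under the base law and alternative $S$. Bounding the divergence by the chi-square distance gives
$$\mathrm{KL}_S(\pi)\le16\eta^2\,\mathbb P(S\subseteq O).\tag{14}$$
The number of sets $S\in\mathcal S$ contained in $O$ is at most
$$k_1^d\,\mathbf 1\{\text{the skeleton is suboptimal}\}+k_2K^{d-1}.$$
Lemma 1 applies with $\gamma=\nu/3$, so $\mathbb Ek_2\le C\operatorname{gap}(\pi)$. A suboptimal skeleton of length at most $k_0$ has $k_1^d\le k_0^d\operatorname{gap}(\pi)/\Delta$. A longer one has $\mathbb Ek_1^d\le CK^{d-1}\operatorname{gap}(\pi)$, by (13). Therefore
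$$\sum_S\mathrm{KL}_S(\pi)\le C\Delta^2\left(\frac1\Delta+K^{d-1}\right)\operatorname{gap}(\pi).$$
Dividing by $|\mathcal S|$ gives (12).

**The base law for cases 2 and 3.** Since $c<c^*$, we have $x<1/4$ and $p/b<q_+$. Put $\theta=1-q=\max\{q_-,\psi(p/b)\}$. The base channels are independent, and $\varepsilon>0$ is small.

If $p/b\ge q_-$, then $\theta=c/(b-p)\le p/b$. Give every channel idle probability $\theta-\varepsilon$. A quit list has value $-(b-p)\varepsilon\sum_{j<m}F_j$, and a guess has conditional value at most $-b\varepsilon$. Hence the empty list is optimal and $\Delta=(b-p)\varepsilon$. Every quit list has gap at most $C\Delta$.

If $p/b<q_-$, then $\theta=q_-$ and $b\theta q=c$. Give channel 1 idle probability $\theta$, and the others $\theta-\varepsilon$. Extending a guess list of length $m$ with last channel $i$ by a channel $j$ changes its value by
$$F_{m-1}\big(b(1-\theta_i)\theta_j-c\big),$$
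where $\theta_i$ now denotes the idle probability of channel $i$.

A best guess list of each length starts with channel 1. Along such lists the first change is $-bq\varepsilon$, and later changes are negative. Since $pq<c$, a nonempty quit list is worse, by at least $\kappa F_{m-1}$, than the guess list on the same channels. The empty list has gap $b\theta-p>0$. Hence guessing channel 1 is optimal and $\Delta=bq\varepsilon$. Summing the changes shows that every guess list has gap at most $C\Delta$.

In both situations, let $\mathcal S$ consist of the $s$-subsets of $\{2,\ldots,K\}$. Alternative $S$ will lower $F(S)$ by $\delta=C_4\Delta$, and will preserve $F(A)$ whenever $S\not\subseteq A$. For a large constant $C_4$, a list on $S$ then beats the base optimum by at least $\Delta$. It remains to construct these alternatives and verify (12).

All idle and busy probabilities under the base law are at least $\gamma=\min\{\theta/2,q\}$.

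**Case 2.** Give alternative $S$ the density
$$1-\eta\prod_{i\in S}(\theta_i-X_i),\qquad\eta=\frac\delta{\prod_{i\in S}\theta_i(1-\theta_i)}\le\delta\gamma^{-2s},$$
with respect to the base law. For $\Delta\le\kappa^s$ we have $\eta\le1/2$. This law has the required values of $F$, and (14) holds again.

If the skeleton is optimal, no channel in $\{2,\ldots,K\}$ is observed. Otherwise $\operatorname{gap}(\pi)\ge\Delta$, and $O$ contains at most $\binom{k_1}s+k_2\binom{K-2}{s-1}$ members of $\mathcal S$. Moreover,
$$\mathbb E\binom{k_1}s\le\sum_{j\ge s}\binom{j-1}{s-1}(1-\gamma)^{j-1}\le\gamma^{-s}.$$
Using Lemma 1, we obtain
$$\frac1{|\mathcal S|}\sum_S\mathrm{KL}_S(\pi)\le C\gamma^{-5s}\Delta^2\left(\frac1{\Delta\binom{K-1}s}+\frac s{K-1}\right)\operatorname{gap}(\pi).$$
This is (12) for a small enough $\kappa$.

**Case 3.** For each $B\subseteq S$, subtract $(-1)^{|S\setminus B|}\delta$ from the probability that the set of busy channels is exactly $B$. By inclusion–exclusion, this lowers $F(S)$ by $\delta$ and preserves every other value of $F$.

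For $\Delta\le\kappa^K$ we have $\delta\le\gamma^K/2$, so every atom keeps at least half its mass. The alternative is therefore a probability law, and every policy has $\mathrm{KL}_S(\pi)\le2^{K+1}\delta^2\gamma^{-K}$.

If $k_2>0$ with positive probability, then $\mathbb Ek_2\ge\gamma^K$. Lemma 1 gives
$$\sum_S\mathrm{KL}_S(\pi)\le C\Delta^2(4/\gamma^2)^K\operatorname{gap}(\pi)\le C\Delta\operatorname{gap}(\pi),$$
provided that $\kappa\le\gamma^2/4$.

Otherwise $\pi$ observes only what its skeleton observes. Its outcomes have probabilities $F_{j-1}-F_j$ and $F_m$. Thus $\mathrm{KL}_S(\pi)$ vanishes unless $S$ is the prefix of length $s$.

In that event the skeleton is suboptimal. Two outcome probabilities change by $\delta$, and each is at least $\gamma q^s$. Hence
$$\sum_S\mathrm{KL}_S(\pi)\le\frac{4\delta^2}{\gamma q^s}\le C\Delta q^{-s}\operatorname{gap}(\pi).$$

So (12) holds with $H=\kappa\binom{K-1}sq^s/\Delta$. By the binomial theorem, some $s\in\{1,\ldots,K-1\}$ satisfies
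$$\binom{K-1}sq^s\ge\frac{(1+q)^{K-1}-1}{K-1}\ge\frac{\kappa(1+q)^K}K .$$
This completes the proof. ∎
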